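# Rotations for Randomized Distributed Mean Estimation: Accuracy vs Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of a common rotation, applied to the data before the optimal sparsifying encoder of Konečný and Richtárik, who left the search for good rotations open. We prove that this search is hard to approximate in the worst case, even when all the data are known and the rotation is shared for free. Fix $\epsilon\in(0,1)$, and let $n$ nodes send on average at most $d^{1-\epsilon}$ of their $d$ coordinates. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a rotation whose mean squared error is within a constant factor of the best. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, none comes within a factor $(nd)^c$, for some $c=c(\epsilon)>0$. The same bounds hold for minimizing $\sum_i\|Q^\top X_i\|_1$ over orthogonal $Q$, the $\ell_1$ form of orthogonal dictionary learning.

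## 1 Introduction

A server wishes to estimate the average of vectors $X_1,\dots,X_n\in\mathbb R^d$, held by $n$ nodes, from one short message per node. In the protocol of Konečný and Richtárik [10], each node sends a scalar *node center* and a random subset of its coordinates, rescaled to keep the estimate unbiased. The budget $B$ is the expected total number of coordinates sent. For small $B$ and optimal sampling probabilities, the mean squared error (MSE) is

$$\frac{W^2}{n^2B}-\frac Rn .$$

Here $W$ is the total $\ell_1$ distance from the vectors to their centers, and $R$ is the average squared Euclidean distance [10, Theorem 6.1].

The quantity $W$ depends on the basis, and a change of basis can reduce $W^2$ by a factor of order $d$. Section 7.2 of [10] proposes to combine the optimal encoder with a rotation, and leaves open how to find a suitable one. A rotation chosen without looking at the data cannot help, on average, if the data have a rotation-invariant distribution. We therefore ask how much of the available gain an efficient algorithm can collect when it sees all the data.

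### 1.1 Background and Contributions

For a fixed basis, optimal unbiased sparsification is well understood [5, 10, 20, 21]. The rotations in common use are data-independent [16, 19] or come from a singular value decomposition [20]. Guarantees relative to the *best* basis are known under statistical assumptions. Examples include Gaussian data [6] and random sparse data, for which $\ell_1$ minimization identifies the hidden basis [3, 8].

The closest worst-case results count nonzero entries and do not require orthogonality. Gottlieb and Neylon [7] showed that matrix sparsification is hard to approximate within $2^{\log^{1/2-o(1)}n}$. Tillmann [17] obtained the factor $2^{\log^{1-\delta}n}$ for dictionary learning. Both assume that NP has no quasi-polynomial algorithms, and both factors are subpolynomial. We know of no earlier inapproximability result for the $\ell_1$ objective over rotations, or for the MSE.

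We prove *hardness of approximation within a polynomial factor* for both objectives. Table 1 summarizes the results.

| Factor that no polynomial-time algorithm guarantees | Assumption |
|---|---|
| any constant | $\mathrm P\ne\mathrm{NP}$ |
| $(nd)^c$ for some $c=c(\epsilon)>0$ | $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$ |

*Table 1: Lower bounds for the $\ell_1$ objective, and for the MSE at any budget $0<B\le nd^{1-\epsilon}$.*

Every rotation is a $\sqrt d$-approximation for the $\ell_1$ objective, so for that objective only the exponent can be improved. The hard instances have polynomially bounded integer entries. The gap persists when the rotation is randomized and when the centers and probabilities are optimized.

The reduction has three steps. We first obtain a polynomial gap for minimizing a sum of square roots under semidefinite constraints. This step combines the lifts of Lovász and Schrijver [11], derandomized products [1, 15], and the local-to-global inequality of Barak, Raghavendra and Steurer [4]. We then show that $\ell_1$ minimization over a union of incoherent bases enforces such constraints. Finally, we absorb this dictionary into the data, at a cost shared among many copies of the instance. The last step uses Indyk's embedding of $\ell_2$ into $\ell_1$ [9], and hashing similar to that in his construction.

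### 1.2 Outline

Section 2 defines the protocols and relates their error to the $\ell_1$ objective. Sections 3, 4 and 5 carry out the three steps. Section 6 states and proves the main theorems, and Section 7 lists open questions. Two auxiliary constructions are deferred to Appendix A.

## 2 Protocols with a Rotation

Let $X\in\mathbb R^{n\times d}$ have rows $X_i^\top$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the absolute values of all entries. A *rotation* is any orthogonal matrix $Q$.

Put $Y=XQ$. Given centers $\mu_i$ and probabilities $p_{ij}$, node $i$ independently replaces each $Y_{ij}$ by $\mu_i+(Y_{ij}-\mu_i)/p_{ij}$ with probability $p_{ij}$, and by $\mu_i$ otherwise. The server averages the results and undoes the rotation. The estimate is unbiased, and its MSE is [10, Lemma 3.2]

$$\mathcal E(Q,\mu,p)=\frac1{n^2}\sum_{i,j}\Big(\frac1{p_{ij}}-1\Big)(Y_{ij}-\mu_i)^2 .$$

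We allow $p_{ij}=0$ when $Y_{ij}=\mu_i$, in which case the term is zero.

**Definition 2.1 (Error of a Rotation).** Let $\mathrm{MSE}(Q,B)$ be the infimum of $\mathcal E(Q,\mu,p)$ over all $\mu$ and all $p$ with $\sum p_{ij}\le B$. Let $W(Q)=\min_\mu\|XQ-\mu\mathbf 1^\top\|_1$.

The minimum defining $W(Q)$ is attained at the row medians, so $W(Q)$ is easy to compute.

**Example 1 (A Large Gain).** If $X$ is the normalized $d\times d$ Sylvester–Hadamard matrix, then $W(I)=(d-1)\sqrt d$, while $W(X^\top)\le d$.

**Lemma 2.2 (Error and $\ell_1$ Norm).** We have $n^2\,\mathrm{MSE}(Q,B)\le\|XQ\|_1^2/B$. Moreover, for all $\mu,p$ and all $\theta>0$,

$$n^2\mathcal E(Q,\mu,p)\ \ge\ \theta W(Q)-\theta^2\sum_{i,j}p_{ij}-2\|X\|_F^2. \tag{1}$$

*Proof.* For the first claim take $\mu=0$ and $p_{ij}=\min\{1,B|Y_{ij}|/\|Y\|_1\}$.

For the second, consider one entry $y$ with center $\mu$ and probability $p$, and put $a=|y-\mu|$. Then

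$$(1/p-1)a^2+\theta^2p\ge\theta\min\{a,\theta\}.$$

Indeed, the left side is at least $2a\theta-a^2$, and it is nondecreasing in $a$.

If $|\mu|\le\theta/2$, then $\min\{a,\theta\}\ge a-(|y|-\theta/2)_+\ge a-2y^2/\theta$. If $|\mu|>\theta/2$, then $\min\{a,\theta\}\ge\theta/2-|y|\ge|y|-2y^2/\theta$. Summing over the entries gives (1), where rows of the second kind are compared with the center $0$. ∎

## 3 A Family of Semidefinite Systems

Throughout, $\varphi$ is a 3-CNF formula of length $N$, $T\ge1$ is an integer, and $\kappa=2^{2^T}$. We call a quantity *moderate* if it is at most $N^{O(T)}\kappa^{O(1)}$. All our constructions are deterministic and take moderate time.

### 3.1 Repeated Squaring

A *system* consists of:

- nonnegative variables;
- linear equations with coefficients and right-hand sides in $\{0,\pm1\}$;
- square matrices of variables, which are required to be symmetric positive semidefinite (PSD).

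Each variable occupies at most one matrix position. An *$\eta$-solution* is a nonnegative assignment for which every equation holds within $\eta$, and every matrix is entrywise within $\eta$ of a PSD matrix. A *Boolean solution* is an exact $0/1$ solution in which every matrix has rank at most one.

**Lemma 3.1 (Gap for Square Roots).** One can construct a system of moderate size, a set $\mathcal I$ of its variables, and moderate positive integers $v$ and $1/\eta$, such that:

(i) if $\varphi$ is satisfiable, some Boolean solution has $\sum_{i\in\mathcal I}x_i=v$;

(ii) otherwise, every $\eta$-solution has $\sum_{i\in\mathcal I}\sqrt{x_i}\ge\kappa v$.

*Proof.* We build systems $\mathcal P_0,\dots,\mathcal P_T$. The system $\mathcal P_t$ has a *mass* variable $s$ and *output* variables $x_{u,a}$, for $u\in V_t$ and $a\in\Sigma_t$. None of these is a matrix entry in $\mathcal P_t$. Put

$$|x|^2=\operatorname*{avg}_{u\in V_t}\sum_ax_{u,a}^2,\qquad\gamma_t=2^{-2^t-1}.$$

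We maintain two properties.

(A) If $\varphi$ is satisfiable, there is a $0/1$ vector $x^*$, with exactly one $1$ for each $u$, such that for both $s=0$ and $s=1$ the output $sx^*$ extends to a Boolean solution of mass $s$.

(B) Otherwise, for every $\eta\ge0$, every $\eta$-solution satisfies $|x|\le\gamma_ts+c_t\eta$, where $c_t\ge1$ is specified below.

*Base case.* The PCP theorem and parallel repetition [2, 14] give, in polynomial time, a left-regular bipartite graph, a constant-size alphabet $\Sigma_0$, and maps $\pi_e:\Sigma_0\to\Sigma_0$ on the edges. A labeling satisfies the edge $e$ if $\pi_e$ sends its left label to its right label. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than $1/16$ of them.

Let $V_0$ be the left side, and introduce variables $y_{u',b}$ for the right side. The equations of $\mathcal P_0$ are

$$\sum_ax_{u,a}=s,\qquad\sum_by_{u',b}=s,\qquad\sum_{a:\,\pi_e(a)=b}x_{u,a}=y_{u',b}\quad\text{for }e=(u,u').$$

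Property (A) is clear. For (B), label $u$ at random with probabilities proportional to $x_{u,a}$, and label $u'$ with probabilities proportional to $y_{u',b}+\eta$. Since $x_{u,a}\le y_{u',\pi_e(a)}+\eta$,

$$|x|^2\le\operatorname*{avg}_{e=(u,u')}\sum_ax_{u,a}\big(y_{u',\pi_e(a)}+\eta\big)\le\frac1{16}\big(s+(|\Sigma_0|+1)\eta\big)^2 .$$

So (B) holds with $c_0=|\Sigma_0|$.

*Inductive step.* Take an explicit regular multigraph on $V_t$, of degree $\gamma_t^{-O(1)}$, whose normalized second eigenvalue is at most $\gamma_t^4$ (see [18]). Let $V_{t+1}$ be its set of directed edges, and let $\Sigma_{t+1}=\Sigma_t^2$. The system $\mathcal P_{t+1}$, with mass $s$ and output $x'$, consists of:

1. a copy of $\mathcal P_t$ with mass $s$ and output $x$;
2. a PSD matrix $P$ indexed by $V_t\times\Sigma_t$, whose diagonal blocks satisfy $\operatorname{tr}P_{uu}=s$;
3. for each $(u,a)$, a copy of $\mathcal P_t$ whose mass is $x_{u,a}$ and whose output is row $(u,a)$ of $P$;
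4. the equations $x'_{(u,u'),(a,b)}=P_{(u,a),(u',b)}$ for all edges $(u,u')$.

Taking $P=sx^*x^{*\top}$ proves (A).

For (B), let $\sigma=|\Sigma_t|$ and $|P|^2=\operatorname{avg}_{u,u'}\|P_{uu'}\|_F^2$, the average being over all pairs. Apply (B) to every row of $P$, and then to $x$. This gives

$$|P|\le\gamma_t|x|+\sqrt\sigma\,c_t\eta\le\gamma_t^2s+2\sigma c_t\eta .$$

Let $\tilde P$ be a PSD matrix entrywise within $\eta$ of $P$. Write it as the Gram matrix of vectors $\xi_{u,a}$, and put $\Psi_u=\sum_a\xi_{u,a}\xi_{u,a}^\top$. Then

$$\|\tilde P_{uu'}\|_F^2=\langle\Psi_u,\Psi_{u'}\rangle,\qquad\|\Psi_u\|_F\le\operatorname{tr}\tilde P_{uu}\le s+2\sigma\eta .$$

The eigenvalue bound, applied to each coordinate of $u\mapsto\Psi_u$, yields

$$\operatorname*{avg}_{(u,u')\in V_{t+1}}\|\tilde P_{uu'}\|_F^2\le|\tilde P|^2+\gamma_t^4(s+2\sigma\eta)^2 .$$

We have $|\tilde P|\le|P|+\sigma\eta$, and $x'$ is entrywise within $2\eta$ of the corresponding entries of $\tilde P$. Therefore

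$$|x'|\le2\gamma_t^2s+(2c_t+5)\sigma\eta .$$

Since $2\gamma_t^2=\gamma_{t+1}$, property (B) holds with $c_{t+1}=7\sigma c_t$.

*Conclusion.* We have $|V_t||\Sigma_t|\le N^{O(1)}2^{O(2^t)}$, and step $t$ multiplies the size of the system by a factor of the same form. Hence $c_T$ and the size of $\mathcal P_T$ are moderate.

Add to $\mathcal P_T$ the equations $s=1$ and $\sum_ax_{u,a}=1$ for all $u\in V_T$. Let $\mathcal I$ be the set of outputs, $v=|V_T|$, and $\eta=\gamma_T/(10c_T)$. Then (A) gives (i).

In case (ii), property (B) gives $|x|\le1.2\gamma_T$. Hölder's inequality, in the form

$$\Big(\sum z_i\Big)^3\le\Big(\sum\sqrt{z_i}\Big)^2\sum z_i^2\qquad(z_i\ge0), \tag{2}$$

then shows that $v^{-1}\sum\sqrt{x_{u,a}}\ge(1-\eta)^{3/2}/(1.2\gamma_T)\ge\kappa$. ∎

### 3.2 A Single Matrix Equation

**Lemma 3.2 (Normal Form).** One can construct integer matrices $G\in\mathbb Z^{h\times h}$ and $C_a\in\mathbb Z^{h\times h_a}$ for $a=1,\dots,m$, a set $\mathcal I$ of indices for which $C_a$ is a single nonzero column, and a moderate $H\geq2$, with the following properties. All dimensions and entries, as well as $m$, $v$ and $\kappa$, are at most $H$ in absolute value. We have $G\succeq I$ and $\sum_aC_aC_a^\top\succeq I$. Moreover:

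(i) if $\varphi$ is satisfiable, there are vectors $z_a$ with $\sum_aC_az_az_a^\top C_a^\top=G$ and $\sum_a\|z_a\|_1\le2v$;

(ii) otherwise, any PSD matrices $Z_a$ with $\|\sum_aC_aZ_aC_a^\top-G\|_F\le1/H$ satisfy $\sum_{a\in\mathcal I}\sqrt{Z_a}\ge\kappa v$.

*Proof.* Let the system of Lemma 3.1 have $m_0$ variables, and equations $\sum_ic_{ri}x_i=b_r$. Give $\mathbb R^h$ a coordinate $0$, a coordinate $r$ for each equation, and two coordinates $j,\bar j$ for each row $j$ of each PSD matrix.

We *pin* the positions $(0,r)$, the positions $(j,\bar j')$ with $j,j'$ rows of the same matrix, and their transposes. Let $G$ be symmetric, with $G_{0r}=b_r$, with diagonal entries $h(m_0+1)$, and with zeros elsewhere. Then $G\succeq I$ by diagonal dominance. There are three kinds of matrices $C_a$.

1. For each variable $x_i$, take the column $e_0+\sum_rc_{ri}e_r$. Add $e_j-e_{\bar j'}$ to it if $x_i$ occupies the matrix position $(j,j')$.
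2. For each PSD matrix, take the matrix with columns $e_j+e_{\bar j}$.
3. As slack, take every column $e_s$, and both columns $e_s\pm e_{s'}$ for every unpinned position with $s\ne s'$.

Write $x_i$ for the scalar $Z_a$ belonging to variable $i$, and $Z$ for the block belonging to a PSD matrix. The pinned entries of $\sum_aC_aZ_aC_a^\top$ are exactly $\sum_ic_{ri}x_i$ and $Z_{jj'}-x_{i(j,j')}$, where $i(j,j')$ is the variable in position $(j,j')$. So the hypothesis of (ii) gives an $\eta$-solution once $H\ge1/\eta$, and (ii) follows.

For (i), a Boolean solution supplies the $z_a$ of the first two kinds. Together they contribute at most $m_0+1$ in absolute value to each entry. Cancel every unpinned off-diagonal entry with a slack column of the opposite sign. The diagonal entries are now at most $h(m_0+1)$, and the columns $e_s$ fill them up.

The indices in $\mathcal I$ contribute $v$ to $\sum_a\|z_a\|_1$. The others contribute at most a moderate integer $\omega$, which can be bounded in advance. Multiply every $C_a$ with $a\notin\mathcal I$ by $\omega$. This reduces their contribution to at most $1$ and does not affect (ii). ∎

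## 4 Dictionaries

We now attach a different orthonormal basis of $\mathbb R^M$ to each $C_a$. The purpose is to force any solution of small $\ell_1$ norm to give nearly equal weight to the vectors of each basis.

### 4.1 Incoherent Bases

We index basis vectors by $\alpha=(a,j)$, where $a\le m$ and $j\le M$, and write $\rho_{\alpha\beta}=\langle g_\alpha,g_\beta\rangle$. The next lemma is proved in Appendix A.

**Lemma 4.1 (Incoherent Bases).** Let $M\ge m$ be a sufficiently large power of $4$, and let $\zeta=M^{-2/5}$. In time $M^{O(1)}$ one can construct orthogonal $M\times M$ matrices $O_1,\dots,O_m$, with columns $g_{(a,j)}$, such that:

(a) $|\rho_{\alpha\beta}|\le\zeta$ whenever $\alpha\ne\beta$;

(b) for every $a$, and all $\alpha,\beta,\alpha',\beta'$ outside basis $a$,

$$\Big|M\sum_j\rho_{(a,j)\alpha}\,\rho_{(a,j)\beta}\,\rho_{(a,j)\alpha'}\,\rho_{(a,j)\beta'}-\rho_{\alpha\beta}\rho_{\alpha'\beta'}-\rho_{\alpha\alpha'}\rho_{\beta\beta'}-\rho_{\alpha\beta'}\rho_{\beta\alpha'}\Big|\le\zeta .$$

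### 4.2 Sparse Factorization in a Dictionary

Let $\nu=M\sum_ah_a$, and define two $Mh\times\nu$ matrices:

$$D=[\,O_1\otimes C_1,\ \dots,\ O_m\otimes C_m\,],\qquad A=[\,I_M\otimes G^{1/2},\ 0\,].$$

Note that $DD^\top\succeq I$. Put $\tau=2vM$.

**Lemma 4.2 (Gap in a Dictionary).** For a suitable $M=H^{O(1)}$:

(i) if $\varphi$ is satisfiable, there are $S\in\mathbb R^{\nu\times\nu}$ and an orthogonal $O$ with $DS=AO$ and $\|S\|_1\le\tau$;

(ii) otherwise, $\|S\|_1\ge\kappa\tau/4$ for every matrix $S$, with any number of columns, such that $\Delta=AA^\top-DSS^\top D^\top$ is PSD and has trace at most $1$.

*Proof.* For (i), let $S$ be block diagonal with blocks $I_M\otimes z_a$, padded with zero columns. Then $\|S\|_1\le\tau$ and $(DS)(DS)^\top=I_M\otimes G=AA^\top$. Hence $DS=AO$ for some orthogonal $O$.

For (ii), let $\lesssim$ hide factors $H^{O(1)}$ whose exponents do not depend on $M$, and put $K=M^{1/10}$. We may assume $\|S\|_1\le\kappa\tau$, so that $\|S\|_1\lesssim M$.

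*Step 1: removing long columns.* Delete the columns of $S$ whose $\ell_1$ norm exceeds $K$. There are $\lesssim M/K$ of them, and every column $y$ satisfies $\|Dy\|^2\le\|G\|$. So afterwards $\Delta\succeq0$ and $\operatorname{tr}\Delta\lesssim M/K$.

For $\alpha=(a,j)$, let $S_\alpha$ be the corresponding $h_a$ rows of $S$. Put $R_\alpha=C_aS_\alpha$ and $V_{\alpha\beta}=R_\alpha R_\beta^\top$. Then

$$I_M\otimes G=\Delta+\sum_{\alpha,\beta}g_\alpha g_\beta^\top\otimes V_{\alpha\beta}. \tag{3}$$

Let $r_{\alpha t}$ be the norm of column $t$ of $R_\alpha$, and let $r_t=\sum_\alpha r_{\alpha t}$. Since $r_t\lesssim K$ and $\sum_tr_t\lesssim M$, we have $\sum_tr_t^2\lesssim KM$.

The matrix $(g_\alpha^\top\otimes I)DS=R_\alpha+\sum_{\beta\ne\alpha}\rho_{\alpha\beta}R_\beta$ has squared Frobenius norm at most $\operatorname{tr}G$. By (a), and since $\zeta\sqrt{KM}\ge1$, it follows that $\|R_\alpha\|_F\lesssim\zeta\sqrt{KM}$. Using $\|V_{\alpha\beta}\|_F\le\sum_tr_{\alpha t}r_{\beta t}$ and the Cauchy–Schwarz inequality, we obtain

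$$\sum_{\alpha,\beta}\|V_{\alpha\beta}\|_F\lesssim KM,\qquad\max_\alpha\sum_\beta\|V_{\alpha\beta}\|_F\lesssim\zeta KM. \tag{4}$$

*Step 2: the average weights.* Let $Z_a=\frac1M\sum_jS_{(a,j)}S_{(a,j)}^\top$. Take the partial trace of (3) over $\mathbb R^M$ and divide by $M$. By (a) and (4),

$$\Big\|G-\sum_aC_aZ_aC_a^\top\Big\|_F\lesssim\frac1K+\zeta K\lesssim\frac1K .$$

If $M$ exceeds a large enough power of $H$, Lemma 3.2(ii) applies and gives

$$\sum_{a\in\mathcal I}\sqrt{Z_a}\ge\kappa v. \tag{5}$$

*Step 3: the weights are nearly constant within a basis.* For a sequence $\Phi=(\Phi_j)_{j\le M}$ of matrices with mean $\bar\Phi$, define the seminorm $\operatorname{dev}\Phi=\frac1M\sum_j\|\Phi_j-\bar\Phi\|_F$. It is at most $\frac2M\sum_j\|\Phi_j\|_F$.

Fix $a$. Multiply (3) by $g_{(a,j)}^\top\otimes I$ on the left, and by its transpose on the right. This gives

$$G=\Delta_j+V_{(a,j)(a,j)}+\Phi^{(1)}_j+\Phi^{(2)}_j ,$$

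where $\Phi^{(i)}$ collects the terms in which exactly $i$ of the indices $\alpha,\beta$ lie outside basis $a$.

The matrices $\Delta_j$ are PSD and their traces sum to $\operatorname{tr}\Delta$, so $\operatorname{dev}(\Delta_j)_j\lesssim1/K$. Each pair $(\alpha,\beta)$ in $\Phi^{(1)}$ contributes to only one $j$, with a coefficient of size at most $\zeta$. So $\operatorname{dev}\Phi^{(1)}\lesssim\zeta K$.

For the last term we have $\Phi^{(2)}_j-\bar\Phi^{(2)}=\sum_{\alpha,\beta}\psi_{\alpha\beta}(j)V_{\alpha\beta}$, where the sum is over indices outside basis $a$, and

$$\psi_{\alpha\beta}(j)=\rho_{(a,j)\alpha}\,\rho_{(a,j)\beta}-\rho_{\alpha\beta}/M .$$

By (a) and (b), $|\langle\psi_{\alpha\beta},\psi_{\alpha'\beta'}\rangle|$ is at most $3\zeta/M$ when $\{\alpha,\beta\}$ and $\{\alpha',\beta'\}$ are disjoint. It is at most $3/M$ in all cases. Expanding the square and using (4),

$$\sum_j\|\Phi^{(2)}_j-\bar\Phi^{(2)}\|_F^2\lesssim\frac\zeta M(KM)^2+\frac1M\cdot KM\cdot\zeta KM\lesssim\zeta K^2M .$$

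Thus $\operatorname{dev}\Phi^{(2)}\lesssim K\sqrt\zeta=1/K$. Since $G$ does not depend on $j$, we conclude that $\operatorname{dev}(V_{(a,j)(a,j)})_j\lesssim1/K$.

*Step 4: conclusion.* For $a\in\mathcal I$ we have $V_{(a,j)(a,j)}=\|S_{(a,j)}\|^2C_aC_a^\top$ and $\|C_a\|\ge1$. Step 3 and the inequality $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ give

$$\frac1M\sum_j\Big|\|S_{(a,j)}\|-\sqrt{Z_a}\Big|\lesssim K^{-1/2}.$$

Combining this with (5),

$$\|S\|_1\ge\sum_{a\in\mathcal I}\sum_j\|S_{(a,j)}\|\ge M\big(\kappa v-H^{O(1)}K^{-1/2}\big).$$

For a large enough $M=H^{O(1)}$, this is at least $\kappa vM/2=\kappa\tau/4$. ∎

## 5 Data Sets

It remains to remove the dictionary. We give the data large components along $\ker D$, so that a small rotation can exchange one representation of a vector for another. These components have an $\ell_1$ cost of their own, which we make negligible by sharing them among many copies of the instance.

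### 5.1 Construction

We use the following form of Indyk's theorem, derived in Appendix A.

**Lemma 5.1 (Embedding).** There is an absolute integer constant $C$ such that, for every $w$, one can compute in time $w^{O(1)}$ a matrix $F$ with $w$ columns and $w^{1+o(1)}$ rows satisfying

$$\|z\|\le\|Fz\|_1\le C\|z\|\quad\text{for all }z,\qquad\|F\|\le C/\sqrt w .$$

Fix $\epsilon\in(0,1)$ and let $\ell=\lceil16/\epsilon\rceil$. From now on, implied constants may depend on $\epsilon$. Let $\Lambda$ be a moderate upper bound on $\nu$, $\|D\|$, $\|A\|$, $\tau$ and $\kappa$, sufficiently large in terms of $\epsilon$. Choose a prime $q\in[\Lambda^{10},2\Lambda^{10}]$.

The copies are indexed by the $k=q^\ell$ polynomials $e$ of degree less than $\ell$ over $\mathbb F_q$. Each $(x,y)\in\mathbb F_q^2$ defines a *bucket* $b=\{e:e(x)=y\}$, of size $w=k/q$. Every copy lies in $q$ buckets, and two distinct copies share fewer than $\ell$ buckets.

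Define $E\in\mathbb R^{L\times k}$ by $Ez=\frac1q(Fz_b)_b$, where $z_b$ is the restriction of $z$ to $b$. Then $L=q^2w^{1+o(1)}\le kq^2$. Every column of $E$ has $\ell_1$ norm at most $C$. Since $\sum_b\|z_b\|^2=q\|z\|^2$, we also have

$$\|E\|\le C/\sqrt k,\qquad\|Ez\|_1\le C\sqrt q\,\|z\|. \tag{6}$$

Let $J=D^\top(DD^\top)^{-1}$, so that $DJ=I$ and $\|J\|\le1$. Let $\Pi$ be the orthogonal projector onto $\ker D$, and let $\lambda=q^3/\sqrt k$. The data matrix is

$$X=[\,E\otimes JA,\quad\lambda\,I_L\otimes\Pi\,].$$

It has $n=L\nu$ rows and $d=(k+L)\nu$ columns. Thus $n\le d\le2kq^2\Lambda\le kq^3$, and $\|X\|_F^2\le C^2\Lambda^3+q^8\Lambda\le q^9$. Since $k^\epsilon\ge q^{16}$,

$$nd^{1-\epsilon}\|X\|_F^2\le k^2/q. \tag{7}$$

### 5.2 Satisfiable Formulas

**Lemma 5.2 (A Good Rotation).** If $\varphi$ is satisfiable, some rotation $Q$ has $\|XQ\|_1\le3Ck\tau$.

*Proof.* Take $S$ and $O$ from Lemma 4.2(i), and put $\Xi=S-JAO$. Then $D\Xi=0$, so $\Pi\Xi=\Xi$. Also $\|\Xi\|\le2\Lambda$. The matrix $\Theta=\lambda^{-1}E\otimes\Xi$ has norm at most $2C\Lambda/q^3\le1$. Therefore

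$$Q=\begin{pmatrix}I_k\otimes O&0\\0&I\end{pmatrix}\begin{pmatrix}(I-\Theta^\top\Theta)^{1/2}&-\Theta^\top\\\Theta&(I-\Theta\Theta^\top)^{1/2}\end{pmatrix}$$

is orthogonal.

Write $(I-\Theta^\top\Theta)^{1/2}=I+\Theta_1$ and $(I-\Theta\Theta^\top)^{1/2}=I+\Theta\Theta_2$, where $\Theta_2=-\Theta^\top\big(I+(I-\Theta\Theta^\top)^{1/2}\big)^{-1}$. Both $\Theta_1$ and $\Theta_2$ have norm at most $\|\Theta\|$. Since $\lambda(I_L\otimes\Pi)\Theta=E\otimes\Xi$,

$$XQ=[\,E\otimes S,\ \ \lambda I_L\otimes\Pi\,]+\big[\,(E\otimes JAO)\Theta_1,\ \ (E\otimes\Xi)\Theta_2-(E\otimes JAO)\Theta^\top\big].$$

The first matrix has $\ell_1$ norm at most $Ck\tau+\lambda L\nu^2\le Ck\tau+k$.

For the second, (6) gives $\|(E\otimes U)x\|_1\le C\sqrt{q\nu}\,\|U\|\,\|x\|$ for every $\nu\times\nu$ matrix $U$. Each of the $d$ columns therefore has $\ell_1$ norm at most $C\sqrt{q\Lambda}\cdot3\Lambda\cdot2C\Lambda/q^3$. The total is at most $12C^2\Lambda^{7/2}q^{-1/2}k\le k$. ∎

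### 5.3 Unsatisfiable Formulas

**Lemma 5.3 (No Good Rotation).** If $\varphi$ is unsatisfiable, every rotation $Q$ has $W(Q)>\kappa k\tau/64$.

*Proof.* Suppose $W(Q)\le\kappa k\tau/64$. We will find a single copy that contradicts Lemma 4.2(ii).

Put $Q'=Q(I-\mathbf 1\mathbf 1^\top/d)$ and $Y=XQ'$. Subtracting the mean of a row at most doubles its $\ell_1$ distance from any center, so $\|Y\|_1\le2W(Q)$. Also, $Q'Q'^\top$ is the identity minus a projector of rank one.

Let $Q'_e$ be the $\nu$ rows of $Q'$ belonging to copy $e$, and let $U_e=AQ'_e$. Let $Y_l$ be the $l$-th block of $\nu$ rows of $Y$. Then

$$DY_l=\sum_eE_{le}U_e,\qquad U_eU_e^\top\preceq AA^\top,\qquad\sum_e\operatorname{tr}(AA^\top-U_eU_e^\top)\le\Lambda^2. \tag{8}$$

Define $f(u)=\min\{\|y\|_1:Dy=u\}$, and note that $\|u\|\le\Lambda f(u)$.

*One column.* Fix a column index, and let $y_l$ and $u_e$ be the corresponding columns of $Y_l$ and $U_e$. Let $c_b$ be the sum of $\|y_l\|_1$ over the rows $l$ of $E$ belonging to bucket $b$. Then $c=\sum_bc_b$ is the $\ell_1$ norm of this column of $Y$.

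By duality, the lower bound in Lemma 5.1 implies that every unit vector $z\in\mathbb R^w$ equals $F^\top\xi$ for some $\xi$ with $\|\xi\|_\infty\le1$. Combine the $y_l$ of bucket $b$ with coefficients $q\xi_l$. By (8),

$$f\Big(\sum_{e\in b}z_eu_e\Big)\le qc_b .$$

In particular, the matrix with columns $(u_e)_{e\in b}$ has operator norm at most $\Lambda qc_b$. Its rank is at most $\Lambda$. Hence

$$f(u_e)\le qc_b\quad(e\in b),\qquad\Big(\sum_{e\in b}\|u_e\|^2\Big)^{1/2}\le\Lambda^{3/2}qc_b. \tag{9}$$

Let $\sigma=\sum_e\|u_e\|^2$, which is at most $\Lambda^2$. Call $u_e$ *large* if $\|u_e\|^2>2\ell\sigma/q$, and *small* otherwise. There are at most $q/(2\ell)$ large vectors. Each of them is therefore the only large vector in at least $q/2$ buckets, and (9) gives

$$\sum_{u_e\text{ large}}f(u_e)\le2c. \tag{10}$$

Let $\sigma'$ be the sum of $\|u_e\|^2$ over the small vectors, and let $\sigma'_b$ be the part of this sum from bucket $b$. Counting shared buckets,

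$$\sum_b\sigma'_b=q\sigma',\qquad\sum_b(\sigma'_b)^2\le q\cdot\frac{2\ell\sigma}q\,\sigma'+\ell(\sigma')^2\le3\ell\sigma\sigma' .$$

By (2) and (9), $(q\sigma')^3\le\Lambda^3q^2c^2\cdot3\ell\sigma\sigma'$. Therefore

$$\sigma'\le\Lambda^{5/2}\sqrt{3\ell/q}\;c. \tag{11}$$

*All columns.* For each copy $e$, form a matrix $S_e$ with one column for each large column $u$ of $U_e$, namely a vector attaining $f(u)$. By (8), the matrix $\Delta_e=AA^\top-DS_eS_e^\top D^\top$ is PSD. Sum (10) and (11) over the columns, and use $\|Y\|_1\le\kappa k\tau/32\le\Lambda^2k$. We obtain

$$\frac1k\sum_e\|S_e\|_1\le\frac{\kappa\tau}{16},\qquad\frac1k\sum_e\operatorname{tr}\Delta_e\le\frac{\Lambda^2}k+\Lambda^{9/2}\sqrt{3\ell/q}<\frac12 .$$

By Markov's inequality, some $e$ has both $\|S_e\|_1<\kappa\tau/4$ and $\operatorname{tr}\Delta_e\le1$. This contradicts Lemma 4.2(ii). ∎

## 6 Optimal Rotations

We can now state the gap in terms of estimation error.

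**Theorem 6.1 (Gap subject to a Communication Budget).** There is an absolute constant $c_*>0$ such that the following holds for every fixed $\epsilon\in(0,1)$. Given a 3-CNF formula $\varphi$ of length $N$ and an integer $T\ge1$, let $\kappa=2^{2^T}$. In deterministic time $N^{O(T)}\kappa^{O(1)}$ one can compute a matrix $X\in\mathbb Z^{n\times d}$, with entries of magnitude $(nd)^{O(1)}$, and a number $W_0$ with $W_0^2\ge nd^{1-\epsilon}\|X\|_F^2$. For every budget $0<B\le nd^{1-\epsilon}$:

(i) If $\varphi$ is satisfiable, some rotation $Q$ has $\|XQ\|_1\le W_0$ and

$$\mathrm{MSE}(Q,B)\le\frac{W_0^2}{n^2B}.$$

(ii) Otherwise, every rotation has $W(Q)\ge c_*\kappa W_0$. Moreover, every random choice of $(Q,\mu,p)$ with $\mathbf E\sum p_{ij}\le B$ has

$$\mathbf E\,\mathcal E(Q,\mu,p)\ge\frac{c_*^2\kappa^2}8\cdot\frac{W_0^2}{n^2B}.$$

*Proof.* Take the matrix of Section 5, and approximate each entry within $1/(nd)$ by a multiple of $1/(nd)$. This can be done in moderate time. The perturbation has Frobenius norm at most $(nd)^{-1/2}$, so it changes every $\|XQ-\mu\mathbf 1^\top\|_1$ by at most $1$. Inequality (7) remains true with $2k^2/q$ on the right.

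Put $W_0=4Ck\tau$, $c_*=1/(512C)$, and $W_1=c_*\kappa W_0=\kappa k\tau/128$. Lemmas 5.2 and 5.3 give the two claims about $\ell_1$ norms. The first part of Lemma 2.2 completes (i).

We may assume $\tau\ge128$, so that $W_1\ge k$. By (7), we then have $W_0^2\ge nd^{1-\epsilon}\|X\|_F^2$ and $2\|X\|_F^2\le W_1^2/(8B)$. In case (ii), take expectations in (1) with $\theta=W_1/(2B)$:

$$n^2\,\mathbf E\,\mathcal E(Q,\mu,p)\ge\frac{W_1^2}{4B}-2\|X\|_F^2\ge\frac{W_1^2}{8B}.$$

Finally, multiply $X$ and $W_0$ by $nd$ to make the data integral. ∎

**Theorem 6.2 (Inapproximability of the Best Rotation).** For every $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $B=B(n,d)$ be any budget in $(0,nd^{1-\epsilon}]$. Suppose a deterministic polynomial-time algorithm, given any integer data matrix, returns a rotation $Q$ with

$$\mathrm{MSE}(Q,B)\le\varrho\cdot\inf_{Q'}\mathrm{MSE}(Q',B).$$

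(a) If $\varrho$ is a constant, then $\mathrm P=\mathrm{NP}$.

(b) If $\varrho=(nd)^c$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.

The same conclusions hold for the guarantee $\|XQ\|_1\le\sqrt\varrho\,\min_{Q'}\|XQ'\|_1$.

*Proof.* Run the algorithm on the data of Theorem 6.1, and compute $W(Q)$. If $\varphi$ is satisfiable, then (1) with $\theta=W(Q)/(2B)$ gives

$$W(Q)^2\le4B\big(n^2\,\mathrm{MSE}(Q,B)+2\|X\|_F^2\big)\le(4\varrho+8)W_0^2 .$$

Under the $\ell_1$ guarantee, the same final bound is immediate. If $\varphi$ is unsatisfiable, then $W(Q)^2\ge c_*^2\kappa^2W_0^2$. So we can decide satisfiability whenever $c_*^2\kappa^2\ge2(4\varrho+8)$.

For (a), a constant $T$ suffices, and the reduction takes polynomial time.

For (b), choose $T$ so that $2^T$ is within a factor $2$ of $\log N\log\log N$. Then $N^{O(T)}\le\kappa^{O(1)}=N^{O(\log\log N)}$. In particular, $nd\le\kappa^{1/c}$ for some $c=c(\epsilon)>0$. With this $c$ we have $\varrho\le\kappa$, and the required inequality holds for all large $N$. ∎

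**Remark 1.** The function $W(Q)$ is Lipschitz in $Q$, with a polynomial constant on our instances. The proof therefore also covers algorithms that return $Q$ only to a prescribed inverse-polynomial precision.

**Remark 2.** Repeating every node $t$ times multiplies $n$, $\|XQ\|_1$, $W(Q)$ and $\|X\|_F^2$ by $t$. The hardness thus persists, with a smaller $c$, when $n$ exceeds any fixed power of $d$. In that regime the cost of announcing a rotation is spread over many nodes.

## 7 Further Considerations

### 7.1 The Exponent and the Assumption

Since $\|x\|\le\|Q^\top x\|_1\le\sqrt d\,\|x\|$, the $\ell_1$ objective is trivially approximable within $\sqrt d$. Our exponent is far smaller, and we have not tried to optimize it.

We also do not prove a polynomial factor under $\mathrm P\ne\mathrm{NP}$ alone. The only obstacle is Lemma 3.1, in which each squaring multiplies the size by $N^{O(1)}$. All later steps are polynomial.

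### 7.2 Beyond Rotations

The framework of [10] also admits general invertible linear encoders. Our proof does not cover them, because Lemma 5.3 relies on the preservation of the Gram matrix of the data. It would be interesting to know whether an efficiently computable non-orthogonal transform can compete with the best rotation.

## A Additional Proofs

*Proof of Lemma 4.1.* Identify $\{1,\dots,M\}$ with a vector space over $\mathbb F_2$. Choose independent uniform signs $s_a(x)$, and set

$$g_{(a,j)}(x)=M^{-1/2}s_a(x)(-1)^{j\cdot x}.$$

Each $O_a$ is orthogonal. If $\alpha$ lies in basis $a$ and $\beta$ does not, then, given the other signs, $\rho_{\alpha\beta}$ is a linear form in $s_a$ with variance $1/M$.

For (b), denote the four outside vectors by $g_1,\dots,g_4$. Orthogonality of characters gives

$$M\sum_j\prod_{i=1}^4\langle g_{(a,j)},g_i\rangle=\sum_{x_1+x_2+x_3+x_4=0}\ \prod_{i=1}^4s_a(x_i)g_i(x_i).$$

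If two of the $x_i$ coincide, then so do the other two. These terms add up to the three products in (b), minus $2\sum_x\prod_ig_i(x)$. The latter has size at most $2/M\le\zeta/2$.

Given the other signs, the remaining terms form a multilinear polynomial of degree $4$ in $s_a$. It has at most $M^3/24$ monomials, with coefficients of size at most $24/M^2$. Its second moment is therefore at most $24/M$.

By hypercontractivity [12, Chapter 9], the $L^{100}$ norm of a polynomial of degree at most $4$ in independent signs is at most $99^2$ times its $L^2$ norm. So each of these linear forms and polynomials exceeds $\zeta/2$ in absolute value with probability $O(M^{-50}\zeta^{-100})=O(M^{-10})$. There are $O(M^9)$ of them, so (a) and (b) hold with positive probability when $M$ is large.

The moments used have degree at most $800$ in all the signs together. Hence $800$-wise independent signs suffice. These have an explicit sample space of size $M^{O(1)}$ [18]. We enumerate it and test (a) and (b). ∎

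*Proof of Lemma 5.1.* Indyk [9] constructs, in deterministic polynomial time, a matrix $F_0$ with $w^{1+o(1)}$ rows such that $\|z\|\le\|F_0z\|_1\le C'\|z\|$ for all $z\in\mathbb R^w$, where $C'$ is an absolute constant.

By the little Grothendieck theorem [13], the upper bound implies that $F_0F_0^\top\preceq\frac\pi2C'^2\operatorname{diag}(p)$ for some probability vector $p$. Semidefinite programming finds, in polynomial time, a positive rational probability vector $p$ for which this holds with $2$ in place of $\pi/2$.

Replace row $l$ of $F_0$ by $\lceil wp_l\rceil$ copies, each divided by $\lceil wp_l\rceil$, and call the result $F$. This adds at most $w$ rows, and $\|Fz\|_1=\|F_0z\|_1$ for every $z$. Finally,

$$\|F\|^2\le\frac1w\big\|\operatorname{diag}(p)^{-1/2}F_0\big\|^2\le\frac{2C'^2}w .$$

Any integer $C\ge\sqrt2\,C'$ therefore has the required properties. ∎
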